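# Full-Batch Adam with Large β₁ and β₂ Can Follow Any Slow Path of Minimizers in Generic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2020) argued that Adam cannot slow down near an optimum because its second moment forgets. Their example prescribes a sequence of shrinking gradients. We prove that Adam can produce such a failure by itself, with exact gradients of a fixed convex quadratic.

Take almost any underdetermined least-squares problem with at least two equations, any rational $\beta_1$ close enough to 1, and then any $\beta_2$ close enough to 1. Use steps $\alpha_t=\alpha t^{-\rho}$ with $0\le\rho\le1$, and a sufficiently small safeguard against division by zero that decays at least as fast as the steps. Then every path of minimizers that moves by at most $c\alpha_t$ per step is followed within $O(\alpha_t)$ by Adam, from a specially chosen initial point. For $\rho>0$, the loss can therefore tend to zero while the iterates go to infinity, or converge to any prescribed minimizer. With the same decaying steps, the long-term-memory method AdaX converges from every initial point.

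## 1. Introduction

On least squares, gradient descent with small steps stops at the minimizer nearest to its initial point. AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) rescale coordinates, so they can also move in directions that the training data do not constrain. Such motion can harm generalization (Wilson et al., 2017). The iterates of AdaGrad nevertheless converge on smooth convex problems that have a minimizer (Traoré & Pauwels, 2021).

For Adam, Reddi et al. (2018) constructed counterexamples from conflicting gradients. Y. Zhang et al. (2026) showed that on a fixed realizable problem, a large $\beta_2$ restores convergence to the set of critical points. When that set is not a single point, this does not say whether the iterates stop.

Li et al. (2020) proposed a failure that needs no noise: when the gradients shrink, Adam's denominator shrinks too, so the algorithm keeps moving. They designed AdaX to prevent this. Their example imposes the gradients $C\lambda^{t-1}$ by changing the loss at every step, which leaves open whether a fixed learning problem can keep Adam travelling. For overparameterized regression, Shah et al. (2020) gave conditions under which the component outside the span of the data converges, and left the other cases undecided.

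We make three **contributions**.

(1) On generic underdetermined least squares, with suitably large $\beta_1,\beta_2$ and a small safeguard, Adam can follow every slow path of minimizers (Theorem 3.1). The problem is fixed before $\beta_2$. Only the initial point depends on the path.

(2) The same holds locally, for small steps, for smooth nonlinear models whose Jacobian at an interpolating point is such a generic matrix (Theorem 3.2).

(3) With decaying steps, every AdaX trajectory on least squares of full row rank has finite length (Theorem 3.3).

The results on Adam concern specially chosen initial points. We make no claim about typical ones.

## 2. Background and Notations

**The Problem.** Let $f(x)=\frac12\|Ax-y\|^2$, where $A\in\mathbb R^{n\times d}$ has rank $n$ and $2\le n<d$. The minimizers form $\mathcal M=\{x:Ax=y\}$. Write $r_t=Ax_t-y$ and $g_t=A^\top r_t$. Powers, products and quotients of vectors are coordinatewise.

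**The Algorithms.** Adam starts from $m_0=0$ and a scalar $v_0\ge0$ in every coordinate, and iterates

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
x_{t+1}&=x_t-\alpha_t\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon_t}.
\end{aligned}\tag{1}
$$

We take $\alpha_t=\alpha t^{-\rho}$ and $\epsilon_t=\epsilon t^{-\rho}$, and call $\kappa=\sqrt{v_0}+\epsilon>0$ the *safeguard*. This covers the usual constant-step algorithm with $v_0=0$ and $\epsilon>0$. It also covers decaying steps with $\epsilon=0$ and $v_0>0$, as in Y. Zhang et al. (2026). It does not cover decaying steps with a fixed positive $\epsilon_t$.

AdaX uses the same $m_t$ and, for some $\beta>0$,

$$
v_t=(1+\beta)v_{t-1}+\beta g_t^2,\qquad
\hat v_t=\frac{v_t}{(1+\beta)^t-1},\qquad
x_{t+1}=x_t-\frac{\alpha_tm_t}{\sqrt{\hat v_t}+\epsilon_t}.
$$

**Dynamics of Adam.** Limit cycles, spikes and oscillations at the edge of stability are known (Bock & Weiß, 2019; Ma et al., 2022; Cohen et al., 2022; Fong & Yang, 2026). Gronich & Vardi (2026) study a regime, in classification, where the exponentially rescaled second moment converges. That regime also occurs in our proof. K. Zhang et al. (2026) derive motion along a manifold of minimizers that is driven by gradient noise, on the time scale $\alpha^{-2}$. The motion below is deterministic and has time scale $\alpha^{-1}$.

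**Admissible Matrices.** Put $b=\sqrt{\beta_1}$ and $\mathcal B=((1-b)^2,(1+b)^2)$. This is the range of gains at which the heavy-ball recursion is underdamped. Consider

$$
M_t=\beta_1M_{t-1}+z_t,\qquad U_t=U_{t-1}+z_t^2,\qquad z_{t+1}=z_t-M_t/\sqrt{U_t},\tag{2}
$$

with $M_0=U_0=0$ and $z_1=\xi$. Let $\lambda_*=U_\infty^{-1/2}$ for $\xi=1$.

We call $A$ *$\beta_1$-admissible* if, for some $\varsigma\in\{\pm1\}^d$, the vector $\gamma=\varsigma\,(A^\top A\varsigma)$ is positive and every eigenvalue $\sigma$ of $A\operatorname{diag}(\gamma)^{-1}A^\top$ satisfies $\lambda_*\sigma\in\mathcal B$. This is an open condition on $A$.

**Lemma 2.1.** *We have $\sqrt{1-b}<\lambda_*\le1$, and $\lambda_*\to0$ as $\beta_1\to1$. Every $A$ of rank $n$ without a zero column is admissible for all $\beta_1$ close enough to 1.*

For $\beta_1=0.9$, it suffices that all the eigenvalues $\sigma$ lie in $[0.012,3.79]$.

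## 3. Problem of Adam on Least Squares

All proofs are in the Appendix.

**Theorem 3.1.** *Fix $2\le n<d$ and $\beta_1\in(0,1)$. For Lebesgue-almost every $\beta_1$-admissible $A$, there is $\bar\beta_2<1$ such that the following holds for all $\beta_2\in(\bar\beta_2,1)$ and $\rho\in[0,1]$. The constants $c,C>0$ depend only on $A,\beta_1,\beta_2,\rho$.*

*Let $y\in\mathbb R^n$, $\alpha>0$ and $0<\kappa\le c\alpha$. Let $x_t^*\in\mathcal M$ be any sequence with $\|x_{t+1}^*-x_t^*\|\le c\alpha_t$. Then there is an initial point with $\|x_1-x_1^*\|\le C\kappa$ from which Adam satisfies*

$$\|x_t-x_t^*\|\le C\alpha_t\qquad\text{for all }t\ge1.$$

By Lemma 2.1 and a countable union of null sets, the theorem applies to almost every $A\in\mathbb R^{n\times d}$ for every rational $\beta_1$ close enough to 1. Taking the path to be a ray or a segment gives the following.

**Corollary 3.1.** *Under these assumptions, fix $x^*\in\mathcal M$.*

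*(a) For every unit $e\in\ker A$, some initial point within $C\kappa$ of $x^*$ gives*

$$f(x_t)=O(\alpha_t^2),\qquad x_t=x^*+c\,e\sum_{j<t}\alpha_j+O(\alpha_t).$$

*(b) If $\rho>0$, every point of $\mathcal M$ is the limit of Adam from some initial point within $C\kappa$ of $x^*$.*

The growth in (a) has the largest possible order, since Adam's updates are $O(\alpha_t)$ when $\beta_1^2<\beta_2$. For $\alpha_t=\alpha/\sqrt t$, the training loss is $O(1/t)$. The squared test error grows linearly in $t$ whenever the test inputs have a nonsingular second-moment matrix. Square-summable steps, with $\frac12<\rho\le1$, do not prevent divergence.

**Nonlinear Models.** The set of minimizers need not be flat.

**Theorem 3.2.** *Let $(A,\beta_1,\beta_2)$ be as in Theorem 3.1. Let $f=\frac12\|r\|^2$ for a smooth map $r:\mathbb R^d\to\mathbb R^n$ with $r(x^*)=0$ and $Dr(x^*)=A$. For all sufficiently small $\alpha$, the conclusion of Theorem 3.1 holds for paths of zeros of $r$ in a fixed neighborhood of $x^*$. The constants may also depend on $r$.*

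**Effect of Long Term Memory.** AdaX cannot drift forever on least squares.

**Theorem 3.3.** *Let $A$ have full row rank, and let $\beta_1\in[0,1)$, $\beta>0$, $0<\rho\le1$ and $\alpha,\kappa>0$. From every initial point, AdaX satisfies $\sum_t\|x_{t+1}-x_t\|<\infty$ and converges to a minimizer.*

The proof rests on the fact that AdaX's preconditioner has a finite positive limit.

## 4. Our Approach

Write $m_t=(1-\beta_1)A^\top\mu_t$ and $v_t=(1-\beta_2)V_t$. The update in (1) becomes $-\eta_tA^\top\mu_t/(\sqrt{V_t}+\tilde\epsilon_t)$, where

$$
\eta_t=\alpha_t\frac{1-\beta_1}{1-\beta_1^t}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}},\qquad
\tilde\epsilon_t=\epsilon_t\sqrt{\frac{1-\beta_2^t}{1-\beta_2}}.
$$

On a late time window of fixed length, we divide $r,\mu,\sqrt V$ by the current step $\eta_t$. The result is a small perturbation of

$$
\mu_t=\beta_1\mu_{t-1}+r_t,\quad V_t=\beta_2V_{t-1}+(A^\top r_t)^2,\quad
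s_t=\frac{A^\top\mu_t}{\sqrt{V_t}},\quad r_{t+1}=r_t-As_t.\tag{3}
$$

With the *gain* $K(V)=A\operatorname{diag}(V)^{-1/2}A^\top$, this gives

$$\mu_{t+1}+\beta_1\mu_{t-1}=(1+\beta_1-K(V_t))\mu_t.\tag{4}$$

Changing the signs of columns commutes with Adam, so we assume $\varsigma=\mathbf 1$. Put $a=A\mathbf 1$, so that $\gamma=A^\top a>0$.

**Bursts.** The *burst* from $p$ is the orbit of (3) with $r_1=p$ and $\mu_0=V_0=0$. It *lands* if $\sum_t\beta_2^{-t/2}\|\mu_t\|<\infty$. We then define

$$W(p)=\lim_t\beta_2^{-t}V_t,\qquad X(p)=\sum_ts_t.$$

Note that $AX(p)=p$. A landing is *transversal* if, for every direction $\dot p\ne0$, the derivative $\dot\mu_t$ of the burst fails this summability condition. When $\beta_2=1$, we write $W^1$ and $X^1$.

Call $p$ *regular* if, for $\beta_2=1$:

- the burst lands, and $K(W^1(p))$ has simple eigenvalues $F_1(p),\dots,F_n(p)\in\mathcal B$;
- the derivative of $F=(F_1,\dots,F_n)$ is invertible at $p$;
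- for each eigenvector $e_k$, the pair $b^{-t}(e_k^\top\mu_{t-1},e_k^\top\mu_t)$ stays bounded away from zero as $t\to\infty$.

**Lemma 4.1.** *For almost every admissible $A$, there is a ball $\mathcal N$ around $a$ on which $W^1$ and $X^1$ are analytic and regular points are dense.*

**Jumps.** After a landing, $V_t$ decays like $\beta_2^tW$. A tiny remaining residual is then amplified, and Adam jumps.

Let $\mathcal Z$ be the interior of $A[-1,1]^d$. For $W>0$, consider

$$G_W(\pi)=A\,\frac{A^\top\pi}{\sqrt{W+(A^\top\pi)^2}}.$$

This is the gradient of a function with positive definite Hessian that differs from $\|A^\top\pi\|_1$ by a bounded amount. Hence $G_W$ is an analytic diffeomorphism from $\mathbb R^n$ onto $\mathcal Z$. Define the jump to residual $p=G_W(\pi)$ by

$$J_W(p)=\frac{A^\top\pi}{\sqrt{W+(A^\top\pi)^2}}.$$

The jump uses the old second moment, and the return uses a new one. Their mismatch $J_W(p)-X(p)$ lies in $\ker A$.

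**Lemma 4.2.** *Suppose that no two columns of $A$ are parallel. For every $W>0$ and nonzero $e\in\ker A$, the function $e^\top(J_W(p)-X^1(p))$ is not identically zero on $\mathcal N\cap\mathcal Z$.*

**Landing with Finite Memory.** For $\beta_2<1$, the gain increases until every mode is unstable. Landing requires the growing component of each of the $n$ modes to vanish. These components depend on oscillation phases, which become very sensitive to $p$ as $\beta_2\to1$.

**Lemma 4.3.** *Let $p^0$ be regular. For all $\beta_2<1$ close enough to 1, there is a point $p=p(\beta_2)$ whose burst lands transversally. As $\beta_2\to1$,*

$$(p,W(p),X(p))\to(p^0,W^1(p^0),X^1(p^0)).$$

**Joining Bursts.** The next lemma connects one burst to another. It uses the boundary-value method of Shilnikov (1967).

**Lemma 4.4.** *Fix $\beta_1^2<\beta_2<1$. Let the burst from $p_i$ land transversally, and let $p_j\in\mathcal Z$. For $(\iota,p')$ in a fixed neighborhood of $(0,p_j)$ and all large $L$, there is an orbit of (3) with $(\mu_0,V_0)=\iota$ and $r_{L+1}=p'$, such that*

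$$\mathsf P=r_1,\qquad \mathsf I=(\mu_L,V_L),\qquad \mathsf X=-\sum_{t\le L}s_t$$

*converge in $C^1$, as functions of $(\iota,p')$, when $L\to\infty$. The limit of $\mathsf I$ is zero, and that of $\mathsf P$ is independent of $p'$. At $(0,p_j)$, the limits of $\mathsf P$ and $\mathsf X$ are $p_i$ and $J_{W(p_i)}(p_j)-X(p_i)$.*

*For fixed large $L$, these maps persist, with $C^1$-small changes, under $C^1$-small perturbations of (3).*

To prove Theorem 3.1, we choose finitely many bursts whose mismatches can make progress in every direction of $\ker A$. We then show that any sequence of them is realized by one initial point.

## 5. Conclusion

The failure to slow down that motivated AdaX can occur without noise and without a changing loss. For suitably large decay parameters and a small safeguard, it occurs on generic underdetermined least squares, from initial points close to any minimizer. Long-term memory with decaying steps removes it.

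Two limitations remain. The constructed orbits are unstable, and we do not know whether a set of initial points of positive measure can diverge. Also, $\bar\beta_2$ is not explicit, so we have not verified the particular value $0.999$ on any given problem.

## A. Appendix

Put $q(\lambda)=(1+b^2-\lambda)/b$, so that $|q(\lambda)|<2$ exactly when $\lambda\in\mathcal B$. The recursion $u_{t+1}+u_{t-1}=qu_t$ conserves the energy

$$E_q(u,u')=u^2+u'^2-quu'=\tfrac{2-q}4(u+u')^2+\tfrac{2+q}4(u-u')^2.$$

On $(-2,2)$, the ratio $E_q/(2+q)$ is nonincreasing in $q$, and $E_q/(2-q)$ is nondecreasing.

### A.1 Proof of Lemma 2.1

Let $\xi\ge1$ and $\lambda_t=U_t^{-1/2}\le1$. For $t\ge2$, put $\Psi_t=z_t^2+\beta_1^2\lambda_{t-1}M_{t-1}^2$. The identity $2z_tM_t=z_t^2+M_t^2-\beta_1^2M_{t-1}^2$ gives

$$\Psi_{t+1}\le\Psi_t-\lambda_tz_t^2-\lambda_t(1-\beta_1^2-\lambda_t)M_t^2.$$

If $U_t\to\infty$, then $\sum\lambda_tz_t^2<\infty$. This contradicts $\sum_{j\le t}\lambda_jz_j^2\ge\sqrt{U_t}$. Thus $U_\infty<\infty$ for every $\xi\ge1$.

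Now let $\xi=1$. The sequence $u_t=b^{-t}M_t$ satisfies $u_{t+1}+u_{t-1}=q_tu_t$, where $q_t=q(\lambda_t)$ is nondecreasing and $q_1=b$. As long as $\lambda_t\ge1-b$, we have $2-q_t\ge\lambda_t$ and

$$\frac{E_{q_t}(u_{t+1},u_t)}{2+q_t}\le\frac{b^{-2}}{2+b}.$$

Cauchy–Schwarz gives $(u-bu')^2\le4\lambda_tE_{q_t}(u,u')/(4-q_t^2)$. Since $z_{t+1}=b^{t+1}(u_{t+1}-bu_t)$, we obtain $z_{t+1}^2\le2b^{2t}$. By induction,

$$U_\infty\le\frac{1+b^2}{1-b^2}<\frac1{1-b}.$$

This proves the bounds on $\lambda_*$.

At $\beta_1=1$, suppose that $U_\infty<\infty$. Then $z_t\to0$, and so $M_t\to0$ by (2). But $E_{q_t}(M_{t+1},M_t)/(2-q_t)$ is positive and nondecreasing, while $2-q_t=\lambda_t$ stays away from zero. This is a contradiction. Each $U_t$ is continuous in $\beta_1$, so $\lambda_*\to0$ as $\beta_1\to1$.

Finally, choose $\varsigma$ to maximize $\|A\varsigma\|$. Comparing with a single sign flip gives $\gamma_i\ge\|c_i\|^2>0$, where $c_i$ is the $i$-th column. For each fixed $\sigma>0$, the bounds above give $\lambda_*\sigma\in\mathcal B$ when $\beta_1$ is near 1. ∎

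### A.2 Proof of Lemma 4.1

Throughout this proof, $\beta_2=1$.

**Analytic dependence.** Suppose that $V_t$ converges for a real starting point, and that the spectrum of $K(V_\infty)$ lies in $(0,2+2\beta_1)$. Then $\mu_t\to0$, and the limiting recursion (4) has spectral radius below 1.

Fix $\tau<1$ above this radius. Choose a norm in which the recursion contracts by $\tau$ for all complex $V$ in a ball around $V_\infty$. At a sufficiently late time, all nearby complex starting points have a tiny $(\mu_{t-1},\mu_t)$, and their $V_t$ lies in half that ball. Induction gives $\|\mu_t\|\le C\tau^t$ uniformly. Hence $W^1$ and $X^1$ are analytic there.

If the spectrum lies in $\mathcal B$, the spectral radius is $b$. For every small $\nu>0$, the sequence $u_t=b^{-t}\mu_t$ is then $O(e^{\nu t})$ on a complex neighborhood. It solves the limiting recursion with forcing $O(b^{2t}e^{3\nu t})$. When the eigenvalues are simple, the energy of each mode therefore converges uniformly to an analytic function $\mathcal E_k(p)$. The last condition of regularity is $\mathcal E_k(p)>0$ for every $k$.

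**An exceptional set of eigenvalues.** By A.1 and the preceding argument, $U_\infty(\xi)$ is analytic on $[1,\infty)$. It is nonconstant because $U_\infty\ge\xi^2$. Call a rational $\xi\ge1$ *good* if $U_\infty^{-1/2}\in\mathcal B$ and $U_\infty'(\xi)\ne0$. Good values accumulate at 1. For each of them, the monotonicity of $E_q/(2-q)$ shows that $b^{-t}M_t$ has positive limiting energy.

For a good $\xi$, consider the linear system

$$
\begin{aligned}
\dot M_t&=\beta_1\dot M_{t-1}+\dot z_t,\qquad B_t=B_{t-1}+z_t\dot z_t,\\
\dot z_{t+1}&=\dot z_t-\sigma U_t^{-1/2}\bigl(\dot M_t-B_tM_t/U_t\bigr),
\end{aligned}\tag{5}
$$

with $\dot z_1=1$ and $\dot M_0=B_0=0$. Let $\sigma$ range over the interval where $\sigma U_\infty^{-1/2}\in\mathcal B$.

The coefficients converge exponentially to a stable heavy-ball recursion together with the identity on $B$. Thus $B_t$ is bounded and $(\dot z_t,\dot M_t)=O(b^te^{\nu t})$, locally uniformly in complex $\sigma$. In particular, $B_\infty(\sigma)$ is analytic. Direct substitution shows that

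$$R_t=(\sigma-1)\dot M_t-\sigma B_\infty M_t/U_\infty$$

solves the recursion with constant gain $\sigma U_\infty^{-1/2}$, up to forcing $O(b^{3t}e^{3\nu t})$. So $b^{-t}R_t$ has an analytic limiting energy $\mathcal H(\sigma)$.

At $\sigma=1$, system (5) is the derivative of (2) in $\xi$. Hence $B_\infty(1)=U_\infty'(\xi)/2\ne0$. Also, $R_t$ is then a nonzero multiple of $M_t$, so $\mathcal H(1)>0$. The zeros of $B_\infty\mathcal H$ are therefore countable and exclude 1. Let $\Sigma$ be their union over all good $\xi$.

**Generic matrices.** Put $K_0=A\operatorname{diag}(\gamma)^{-1}A^\top$. Since $K_0a=a$, we can choose orthonormal eigenvectors $e_k$ with eigenvalues $\sigma_k$, where $e_1=a/\|a\|$ and $\sigma_1=1$. Define

$$C_k=A\operatorname{diag}(A^\top e_k/\gamma^2)A^\top.$$

We require three properties:

1. No two columns of $A$ are parallel.
2. The $\sigma_k$ are distinct, and the matrix $(e_l^\top C_ke_l)_{k,l}$ is invertible.
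3. No $\sigma_k$ belongs to $\Sigma$.

Property 2 says that the map

$$p\mapsto\bigl(\operatorname{tr}(A\operatorname{diag}(A^\top p)^{-1}A^\top)^j\bigr)_{j\le n}$$

has nonzero Jacobian determinant at $a$. Indeed, its derivative factors into a Vandermonde matrix and the matrix in Property 2. Property 3 says that $\det(K_0-\sigma I)\ne0$ for countably many $\sigma$. Each requirement therefore excludes the zeros of rational functions of $A$, and it suffices to show that none of these functions vanishes identically.

This is clear for Property 1. For the others, take the rows of $A$ to be $\sqrt{\sigma_k}\phi_k^\top$, with $\sigma_1=1$ and distinct positive $\sigma_k\notin\Sigma$. Here $\phi_1=\mathbf 1/\sqrt d$. For $k\ge2$, $\phi_k$ is the unit vector along $(1,\dots,1,-k,0,\dots,0)$, with $k$ ones. Then $\gamma=\mathbf 1$, $K_0=\operatorname{diag}(\sigma_k)$, and

$$e_l^\top C_ke_l=\sigma_l\sqrt{\sigma_k}\sum_i\phi_{ki}\phi_{li}^2.$$

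The first column of this matrix has only its first entry nonzero. The block with $k,l\ge2$ is triangular with nonzero diagonal. So the matrix is invertible, and the three properties hold almost everywhere.

**Regular points.** The burst from $\xi a$ is

$$r_t=z_ta,\qquad\mu_t=M_ta,\qquad V_t=U_t\gamma^2,\qquad K(V_t)=U_t^{-1/2}K_0.$$

By admissibility and Property 2, $F$ and the $\mathcal E_k$ are analytic on a ball $\mathcal N$ around $a$. Choose a good $\xi$ with $\xi a\in\mathcal N$.

Differentiate the burst from $\xi a$ in direction $e_k$. Since $C_ka=\sigma_ke_k$, substitution gives

$$\dot r_t=\dot z_te_k,\qquad\dot\mu_t=\dot M_te_k,\qquad\dot K_t=-B_tU_t^{-3/2}C_k,$$

where the scalars solve (5) with $\sigma=\sigma_k$. Consequently

$$\partial_{e_k}F_l=-B_\infty(\sigma_k)U_\infty^{-3/2}\,e_l^\top C_ke_l,$$

and $DF(\xi a)$ is invertible.

For $k\ge2$, first-order perturbation of the eigenvector shows that the derivative of the $k$-th mode of $\mu_t$ is $R_t/(\sigma_k-1)$. Therefore

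$$\mathcal E_k(\xi a+\varepsilon e_k)=\varepsilon^2\frac{\mathcal H(\sigma_k)}{(\sigma_k-1)^2}+O(\varepsilon^3).$$

Also $\mathcal E_1(\xi a)>0$. None of the analytic functions $\det DF,\mathcal E_1,\dots,\mathcal E_n$ vanishes identically on $\mathcal N$, so regular points are dense. ∎

### A.3 Proof of Lemma 4.2

The map $\Phi(x)=x-X^1(Ax)$ is analytic near $\mathbf 1$. It satisfies $\Phi(\mathbf 1)=0$ and $D\Phi(\mathbf 1)e=e$. Thus the linear form $\ell=e^\top D\Phi(\mathbf 1)$ is nonzero.

For $\pi$ in the nonempty open cone $\{A^\top\pi>0\}$, as $\tau\to\infty$,

$$J_W(G_W(\tau\pi))=\mathbf 1-\frac{W}{2\tau^2(A^\top\pi)^2}+O(\tau^{-4}).$$

If $e^\top\Phi(J_W(p))$ vanished on $\mathcal N\cap\mathcal Z$, we would get $\sum_i\ell_iW_i/(c_i^\top\pi)^2=0$ on this cone. These rational functions have distinct polar hyperplanes, so they are linearly independent. This forces $\ell=0$, a contradiction. ∎

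### A.4 Auxiliary Lemma and Proof of Lemma 4.3

For $\lambda$ in a compact subinterval of $\mathcal B$, consider

$$u_{t+1}+u_{t-1}=q_tu_t+h_t\quad(t\ge T),\qquad q_t=q(\lambda\beta_2^{-t/2}).\tag{6}$$

Call a sequence *tame* if it grows at most exponentially. If $u,u'$ are tame solutions with forcings $h,h'$, and $u$ decays faster than every exponential, then telescoping gives

$$u_Tu'_{T-1}-u_{T-1}u'_T=\sum_{t\ge T}(u_th'_t-u'_th_t).\tag{7}$$

**Lemma A.1.** *Let $\beta_2<1$.*

*(i) The homogeneous equation has a solution $\psi$ that decays faster than every exponential, with $(\psi_{T-1},\psi_T)=(\cos\vartheta,\sin\vartheta)$ and $\vartheta$ continuous in $\lambda$. For tame $h$, a solution $u$ is tame if and only if*

$$D:=\psi_Tu_{T-1}-\psi_{T-1}u_T-\sum_{t\ge T}\psi_th_t=0.$$

*(ii) Fix $\nu>0$, and let $\beta_2$ be near 1. If $u$ is tame, $|u_{T-1}|,|u_T|\le1$ and $|h_t|\le e^{\nu(t-T)}$, then $|u_t|\le Ce^{3\nu(t-T)}$. The constant is independent of $T$, $\lambda$ and $\beta_2$.*

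*(iii) For fixed $T$, $d\vartheta/d\lambda\to\infty$ uniformly as $\beta_2\to1$.*

*Proof.* (i) We have $q_t\to-\infty$ exponentially. Far enough out, $u_t=(u_{t+1}+u_{t-1}-h_t)/q_t$ is a contraction in any fixed exponentially weighted supremum norm. This gives a tame solution for each tame $h$. It also gives a nonzero tame homogeneous solution that is continuous in $\lambda$.

Substituting a tame bound into the same formula repeatedly shows that a tame solution obeys every exponential bound that $h$ obeys. In particular, $\psi$ decays faster than every exponential.

Equation (7) shows that $D=0$ is necessary. Conversely, if $D=0$, then $u$ differs from a tame solution by a multiple of $\psi$.

(ii) Let $t_*$ be the first $t\ge T$ with $q_t<-2\cosh2\nu$. Before $t_*$, each transfer matrix has spectral radius at most $e^{2\nu}$. There is one $j_0$ for which all their $j_0$-th powers have norm at most $\frac12e^{3\nu j_0}$. In this range, $q_t$ changes by $O(1-\beta_2)$ per step. So products of $j$ consecutive matrices have norm at most $Ce^{3\nu j}$, which proves the bound through $t_*$.

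The supremum $S=\sup_{t\ge t_*}e^{-\nu(t-T)}|u_t|$ is finite by (i). For $t>t_*$,

$$2\cosh(2\nu)\,e^{-\nu(t-T)}|u_t|\le2\cosh(\nu)\,S+1.$$

Hence $S\le\max\{e^{-\nu(t_*-T)}|u_{t_*}|,C\}$, which proves the rest.

(iii) Apply (7) to the solutions $\psi$ for two nearby values of $\lambda$. In the limit,

$$\frac{d\vartheta}{d\lambda}=\frac1b\sum_{t\ge T}\beta_2^{-t/2}\psi_t^2.$$

On every fixed window, as $\beta_2\to1$, $\psi$ is close to a constant-coefficient oscillation whose energy is bounded below. So the sum tends to infinity. ∎

*Proof of Lemma 4.3.* Define $\nu$ by $e^{100\nu}=1/b$. We first take $T$ large, and then $\beta_2\ge e^{-\nu}$ close enough to 1 for that $T$. The symbol $o(1)$ refers to this order of limits.

Put $u_t=b^{-t}\mu_t$ and

$$W_t=\sum_{j\le t}\beta_2^{-j}b^{2j}\bigl(A^\top(u_j-bu_{j-1})\bigr)^2,\qquad W=W_\infty.$$

Let $\Lambda_k(W)$ and $e_k(W)$ be the eigenvalues and unit eigenvectors of $K(W)$, and write $u^k=e_k(W)^\top u$. Equation (4) says that $u^k$ solves (6) with $\lambda=\Lambda_k(W)$ and forcing $h^k=e_k(W)^\top h$, where

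$$h_t=b^{-1}\beta_2^{-t/2}\bigl(K(W)-K(W_t)\bigr)u_t.\tag{8}$$

**Existence.** The *reference burst* is the burst from $p^0$ at $\beta_2=1$. Its mode vectors $(u^k_{T-1},u_T^k)$ have norms between positive constants independent of $T$. By A.2 and Cauchy's estimate, the derivative of $u_t$ in $p$ is $O(e^{\nu t})$ near $p^0$.

By Lemma A.1(iii), we can choose intervals $I_k$, within distance $b^{2T}$ of $F_k(p^0)$, with the following property. The vector $(\psi_T,-\psi_{T-1})$ is antiparallel to the $k$-th reference vector at the left endpoint of $I_k$, and parallel to it at the right endpoint.

Consider the convex set of triples $(p,\lambda,(u_t)_{t>T})$ with

$$\|p-p^0\|\le b^T,\qquad\lambda\in\prod_kI_k,\qquad\|u_t\|\le C_1e^{3\nu(t-T)}.$$

It is compact in the product topology. Given such a triple, compute $u_0,\dots,u_T$ from the true burst from $p$, and then compute $W_t$, $W$ and $h_t$. For fixed $C_1$ and large $T$,

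$$
\|W-W_t\|\le Cb^{2t}e^{7\nu t},\qquad\|h_t\|\le b^{3t/2}\quad(t\ge T),\qquad
\|W-W^1(p)\|\le b^{3T/2}.\tag{9}
$$

The vectors $(u^k_{T-1},u^k_T)$ are within $o(1)$ of the reference vectors. Let $D_k$ be the quantity $D$ of Lemma A.1 for $\lambda_k$, $u^k$ and $h^k$. Its series is $o(1)$ by part (ii). So $D_k$ is negative at the left endpoint of $I_k$ and positive at the right endpoint.

Define a new triple as follows.

- Replace $p$ by $F^{-1}(\lambda+F(p)-\Lambda(W))$, using the local inverse at $p^0$.
- Replace $\lambda_k$ by the projection of $\lambda_k-D_k$ onto $I_k$.
- Replace the tail of $u^k$ by the solution of (6) for $\lambda_k$ and $h^k$, with initial data $(u^k_{T-1},u^k_T)-D_k(\psi_T,-\psi_{T-1})$.

By (9), the new $p$ is within $O(b^{3T/2})$ of $p^0$. The new tail is tame by Lemma A.1(i). Part (ii) bounds it with a constant independent of $C_1$, and we take $C_1$ larger than this constant.

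We have defined a continuous self-map, so the Schauder–Tychonoff theorem gives a fixed point. There $\Lambda(W)=\lambda$, and the endpoint signs force $D_k=0$. The fixed point is therefore a true burst, with $\|u_t\|\le Ce^{3\nu t}$. It lands. Dominated convergence gives the limits of $W(p)$ and $X(p)$, on letting $T\to\infty$ slowly as $\beta_2\to1$.

**Transversality.** Suppose that $\|\dot p\|=1$ and $\sum\beta_2^{-t/2}\|\dot\mu_t\|<\infty$. Then $\dot W_t$ converges to some $\dot W$. Put $\dot K_t=DK(W_t)\dot W_t$ and $\dot K=DK(W)\dot W$.

In the fixed eigenbasis of $K(W)$, the derivative $\dot u$ solves (6) with forcing $-b^{-1}\beta_2^{-t/2}\dot Ku_t+h_t'$, where

$$h'_t=b^{-1}\beta_2^{-t/2}\bigl[(K(W)-K(W_t))\dot u_t+(\dot K-\dot K_t)u_t\bigr].$$

Since $\dot u_t=O(b^{-t})$, this forcing is $O(e^{4\nu t})$, with a constant that is not yet uniform. By Lemma A.1(ii), $R=\sup_te^{-12\nu t}\|\dot u_t\|$ is finite.

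We now bound $R$ uniformly. We have $\|\dot W\|\le CR$. For $t\ge T$,

$$\|\dot W-\dot W_t\|\le CRb^{2t}e^{16\nu t},\qquad\|h_t'\|\le Rb^{3t/2}.$$

For $t\le T$, we have $\|\dot u_t\|\le Ce^{\nu t}$. Also,

$$\dot W=DW^1(p^0)\dot p+o(1)(1+R).$$

Applying Lemma A.1(ii) with $4\nu$ gives $R\le C(1+\|\dot W\|+o(1)R)$. Hence $R\le C$ and $\dot W=DW^1(p^0)\dot p+o(1)$.

Substituting (8) into the argument of Lemma A.1(i) shows that $u$ decays faster than every exponential. Define

$$S_{kl}=\sum_{t\ge T}\beta_2^{-t/2}u^k_tu^l_t.$$

For $l\ne k$, regard $u^l$ as a solution of the $k$-th equation with the extra forcing $b^{-1}\beta_2^{-t/2}(\lambda_k-\lambda_l)u^l_t$. Then (7) and the separation of the eigenvalues give $S_{kl}=O(1)$. Applying (7) to $u^k$ and $\dot u^k$ gives

$$\sum_l(e_k^\top\dot Ke_l)\,S_{kl}=O(e^{\nu T}).$$

For fixed large $T$, $S_{kk}\to\infty$ as $\beta_2\to1$. Indeed, every subsequential limit of the burst is a burst at $\beta_2=1$ with positive mode energies, so Fatou's lemma applies.

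It follows that $e_k^\top\dot Ke_k=o(1)$ for every $k$. But $e_k^\top\dot Ke_k=DF_k(p^0)\dot p+o(1)$. This contradicts the invertibility of $DF(p^0)$. ∎

### A.5 Proof of Lemma 4.4

Put $w_t=\beta_2^{-t/2}\mu_t$, $W_t=\beta_2^{-t}V_t$ and $\theta=\beta_1/\sqrt{\beta_2}<1$. System (3) becomes

$$
\begin{aligned}
w_t&=\beta_2^{t/2}K(W_t)^{-1}\bigl[(1+\beta_1)w_t-\sqrt{\beta_2}\,w_{t+1}-\theta w_{t-1}\bigr],\\
W_t&=W_{t-1}+\bigl(A^\top(w_t-\theta w_{t-1})\bigr)^2.
\end{aligned}\tag{10}
$$

Fix a small $\delta>0$, and then a large $T$. For complex $(p,\iota)$ near $(p_i,0)$, run (3) forward to obtain $w_T$ and $W_T$. These satisfy $\|w_T\|\le\delta$ and $\|W_T-W(p_i)\|\le\delta$. Prescribe $w_L=\pi$, with $\pi$ in a small complex neighborhood of $-G_{W(p_i)}^{-1}(p_j)$.

On the $\ell^1$ ball of radius $\delta$, equations (10) for $T<t<L$ define a map with Lipschitz constant $O(\beta_2^{T/2})$. Its values have norm $O(\delta\beta_2^{T/2}+\beta_2^{L/2})$. It therefore has a unique fixed point, analytic in $(p,\iota,\pi)$.

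The same holds for $L=\infty$, with no terminal condition. Truncating that solution gives a fixed point for finite $L$ up to an error $O(\beta_2^{L/2})$. Thus the solutions converge uniformly in $\ell^1$ as $L\to\infty$. By Cauchy's estimate, so do their derivatives.

Let $H_L(p,\iota,\pi)$ be the difference between this solution's $w_{T+1}$ and the value obtained by running (3) forward. We have a true orbit exactly when $H_L=0$. By uniqueness, $H_\infty(p_i,0)=0$. The derivative $\partial_pH_\infty(p_i,0)$ is invertible, since a kernel vector would give a derivative of the burst with $\dot w\in\ell^1$, contrary to transversality.

As $L\to\infty$, we have $w_{L-1}\to0$ and $r_L\to0$. The last step therefore satisfies

$$s_L\to\frac{A^\top\pi}{\sqrt{W_\infty+(A^\top\pi)^2}},\qquad r_{L+1}\to-G_{W_\infty}(\pi).$$

The limiting equations $H_L=0$ and $r_{L+1}=p'$ have a block-triangular, invertible Jacobian in $(p,\pi)$. The implicit function theorem gives the required maps and their $C^1$ limits. The outgoing memory is $O(\beta_2^{L/2})$. The limit of $\mathsf P$ is determined by $H_\infty(p,\iota)=0$ alone, so it is independent of $p'$.

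For fixed $L$, we have solved a finite system of smooth equations with an invertible Jacobian. This gives persistence under perturbation. ∎

### A.6 Proof of Theorem 3.1

By scaling, assume $\alpha=1$. Shrink $\mathcal N$ so that $s\in[-1,1]^d$ and $As\in\mathcal N$ imply $s\ge\frac12\mathbf 1$. This is possible because $a^\top As=\gamma^\top s$ and $\gamma>0$.

**Choosing the bursts.** Let $W$ range over a compact neighborhood of $W^1(\overline{\mathcal N})$ in the positive orthant. The set $\mathcal N\cap\mathcal Z$ is open and convex. By Lemmas 4.1 and 4.2, for each such $W$ and each unit $e\in\ker A$, some regular $p\in\mathcal N\cap\mathcal Z$ has $e^\top(J_W(p)-X^1(p))\ne0$. By compactness, finitely many points suffice.

Apply Lemma 4.3 to these points, and add the negatives of the resulting points, using that (3) is odd. For every $\beta_2$ close enough to 1, we obtain transversal landing points $p_1,\dots,p_m\in\mathcal Z$ and $c_0>0$ such that

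$$Z_{ij}:=J_{W(p_i)}(p_j)-X(p_j)\in\ker A,\qquad\min_je^\top Z_{ij}\le-c_0\tag{11}$$

for every $i$ and every unit $e\in\ker A$.

Fix such a $\beta_2$. We next choose, in this order, a large weight $N$, a small radius $\delta$, a large block length $L$, a large starting time $t_0$, and a small $c$. Block $k$ starts at $t_k=t_0+1+(k-1)L$ and is rescaled by $\bar\eta_k=\eta_{t_k}$. For large $t_0$ and small $\kappa$, every block is an arbitrarily small $C^1$ perturbation of (3). This includes the change of scale to the next block.

**Reaching the first burst.** Put $\bar\kappa=\beta_2^{t_0/2}\sqrt{V_0}+\tilde\epsilon_{t_0}$, and write $\mu_t=\bar\kappa w_t$ for $t\le t_0$. Adam's denominators are $\bar\kappa D_t$. Here $D_t$ is Lipschitz in $w_1,\dots,w_t$, and is bounded below by a positive constant that depends on $t_0$. For $1\le t<t_0$, the exact equations are

$$w_t=\frac{\bar\kappa}{\eta_t}\bigl(A\operatorname{diag}(D_t)^{-1}A^\top\bigr)^{-1}\bigl[(1+\beta_1)w_t-w_{t+1}-\beta_1w_{t-1}\bigr].\tag{12}$$

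Prescribe $w_0=0$ and a bounded $w_{t_0}=\pi$. For small $\kappa$, (12) is a contraction. Its solution is $O(\kappa)$, with Lipschitz constant $O(\kappa)$ in $\pi$. The step direction at time $t_0$ tends to

$$\frac{A^\top\pi}{\sqrt{\omega^2+(A^\top\pi)^2}+1-\omega},\qquad\omega=\frac{\beta_2^{t_0/2}\sqrt{V_0}}{\bar\kappa}\in[0,1].$$

As for $G_W$, multiplying by $A$ gives a bijection onto $\mathcal Z$ with positive definite derivative. Near the preimages of the $\pm p_j$, our choice of $\mathcal N$ keeps all entries of $A^\top\pi$ away from zero. The bijection is therefore smooth there, uniformly in $\omega$.

We can thus solve for $\pi$ so that $r_{t_1}/\bar\eta_1$ is any prescribed point $p$ near a $p_j$. The rescaled outgoing memory $\mathsf I_0(p)$ has size and Lipschitz constant $O(\kappa)$. The displacement has size and Lipschitz constant $O(\bar\eta_1)$.

Take $x_1=x_1^*+A^+r_1$, where $A^+$ is the pseudoinverse. Then $x_t=x_1^*+O(\kappa)$ for $t\le t_0$.

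**Realizing every sequence of bursts.** Fix any labels $j_1,j_2,\dots\in\{1,\dots,m\}$. Use Lemma 4.4 for the pair $(j_k,j_{k+1})$ in block $k$. An Adam trajectory is given by a solution of

$$p^k=\mathsf P_k(\iota^k,p^{k+1}),\qquad\iota^{k+1}=\mathsf I_k(\iota^k,p^{k+1}),\qquad\iota^1=\mathsf I_0(p^1).\tag{13}$$

Use the norm $\sup_k\max\{\|p^k\|,N\|\iota^k\|\}$, and the ball of radius $\delta$ around $(p_{j_k},0)_k$. Choose $N$ much larger than the Lipschitz constants of the limiting maps $\mathsf P$ in $\iota$. Every other dependence in (13) becomes arbitrarily small as $L$ grows and the perturbations shrink. So (13) maps the ball into itself and contracts by $1/4$. It has a unique solution there.

Suppose that two label sequences agree through index $k$. Let $d_l$ be the distance between their solutions at index $l$. For $l<k$, equation (13) gives

$$\max_{i\le l}d_i\le\tfrac14\max_{i\le l+1}d_i.$$

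Thus $d_l\le2\delta\,4^{l-k}$. The displacement maps are uniformly Lipschitz, so the two values of $x_{t_k}$ differ by at most

$$C\sum_{l\le k}\bar\eta_l4^{l-k}\le C'\bar\eta_k.\tag{14}$$

Here $C'$ is independent of large $t_0$.

**Following the path.** Let $P$ be the orthogonal projection onto $\ker A$. Define the error

$$\zeta_k=P\bigl(x_{t_k}-\bar\eta_kX(p_{j_k})-x_{t_k}^*\bigr).$$

For small $c$, we have $\|\zeta_1\|\le C\bar\eta_1$. By Lemma 4.4 and the choices of $\delta$, $L$, $t_0$ and $c$, every label sequence satisfies

$$\bigl\|\zeta_{k+1}-\zeta_k-\bar\eta_kZ_{j_kj_{k+1}}\bigr\|\le\tfrac12c_0\bar\eta_k.$$

Choose the labels recursively. Given $j_1,\dots,j_k$, extend them arbitrarily, and let $\hat\zeta_k$ be the resulting error. By (11), we can choose $j_{k+1}$ with

$$\hat\zeta_k^\top Z_{j_kj_{k+1}}\le-c_0\|\hat\zeta_k\|.$$

For the final sequence, (14) gives $\|\zeta_k-\hat\zeta_k\|\le C'\bar\eta_k$. Hence, for a sufficiently large $C_2$,

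$$\|\zeta_k\|\ge C_2\bar\eta_k\quad\Longrightarrow\quad\|\zeta_{k+1}\|\le\|\zeta_k\|-\tfrac14c_0\bar\eta_k.$$

In every case, $\|\zeta_{k+1}\|\le\|\zeta_k\|+C\bar\eta_k$. For large $t_0$, the ratios $\bar\eta_{k+1}/\bar\eta_k$ are uniformly close to 1. Induction now gives $\|\zeta_k\|=O(\bar\eta_k)$.

The residual and the movement within block $k$ are also $O(\bar\eta_k)$. Since $A$ is injective on $(\ker A)^\perp$, we conclude that $\|x_t-x_t^*\|\le C\alpha_t$ for all $t$. ∎

### A.7 Proof of Theorem 3.2

Keep the bursts and the block length $L$ from A.6. Modify $r$ outside a small neighborhood of $x^*$, so that $\|Dr-A\|\le\delta'$ everywhere and its second and third derivatives are bounded. We may take $\delta'$ as small as we wish.

The numerator of the update is now $A^\top\mu_t+E_t$, where

$$E_t=\beta_1E_{t-1}+(Dr(x_t)-A)^\top r_t.$$

Add two unknowns to each block in (13): the rescaled incoming value $E^k$, and the position $x^k=x_{t_k}$. For small $E^k$, $\delta'$ and $\alpha$, Lemma 4.4 applies uniformly in $x^k$. The resulting maps are Lipschitz in $(E^k,x^k)$.

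The update of $E^k$ has Lipschitz constant $\beta_1^L+o(1)$ in $E^k$, and $o(1)$ in $(\iota^k,p^{k+1})$, as $\delta',\alpha\to0$. Its size is $\beta_1^L\|E^k\|+o(1)$. The update of $x^k$ is the identity plus a term with Lipschitz constant $O(\bar\eta_k)$.

Give $E^k$ a large weight in the norm, and give $x^k$ a much larger one. Restrict $E^k$ to the weighted ball of radius $\delta$, and leave $x^k$ unrestricted. Then take $\delta'$ and $\alpha$ small. All updates except that of $x^k$ have Lipschitz constant at most $1/4$. After weighting index $k$ by $2^{-k}$, the whole system contracts by $3/4$. This gives existence, and gives (14) with 2 in place of 4.

For the initial phase, use $Dr(x_1^*)$ in place of $A$. Determine $x_1$ from $r(x_1)=r_1$ and $P(x_1-x_1^*)=0$. Before time $t_0$, the displacement is $O(\kappa+\|w\|)$, where $w=(w_t)_{t<t_0}$. Taylor expansion therefore adds to (12) terms of size $O((\kappa+\|w\|)\|w\|)$, with Lipschitz constant $O(\kappa+\|w\|)$. It remains a contraction on a small ball. The step at time $t_0$ changes by a $C^1$-small amount.

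The choice of labels in A.6 now gives $\|P(x_t-x_t^*)\|+\|r(x_t)\|=O(\alpha_t)$. The map $x\mapsto(Px,r(x))$ is bi-Lipschitz, so $\|x_t-x_t^*\|=O(\alpha_t)$. For small $\alpha$, and paths in a smaller neighborhood, the trajectory stays where $r$ was not modified. ∎

### A.8 Proof of Theorem 3.3

For AdaX,

$$\hat v_t=\frac{v_0+\beta\sum_{j\le t}(1+\beta)^{-j}g_j^2}{1-(1+\beta)^{-t}}.$$

If a coordinate of $v_t$ is always zero, that coordinate never moves, and we may replace its denominator by 1. Every other denominator is eventually bounded below. Hence, for large $t$,

$$\|r_{t+1}\|\le(1+C\alpha_t)\max_{j\le t}\|r_j\|.$$

Since $\alpha_t\to0$, the residuals grow subexponentially. The series defining $\hat v_t$ therefore converges, and all denominators have finite positive limits.

Write $m_t=A^\top(r_t+\delta_t)$. Then

$$r_{t+1}=r_t-\alpha_tK_t(r_t+\delta_t),\qquad\delta_{t+1}=\beta_1(\delta_t+r_t-r_{t+1}),$$

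where the symmetric matrices $K_t$ converge to a positive definite matrix. For large $t$ and suitable $c_1,C_1>0$,

$$
\begin{aligned}
\|r_{t+1}\|&\le(1-c_1\alpha_t)\|r_t\|+C_1\alpha_t\|\delta_t\|,\\
\|\delta_{t+1}\|&\le\beta_1\|\delta_t\|+C_1\alpha_t(\|r_t\|+\|\delta_t\|).
\end{aligned}
$$

Thus $\Psi_t=\|r_t\|+\frac{c_1}{2C_1}\|\delta_t\|$ eventually satisfies $\Psi_{t+1}\le(1-c_1\alpha_t/2)\Psi_t$. Summing gives $\sum_t\alpha_t\Psi_t<\infty$, so the trajectory has finite length. Since $\sum_t\alpha_t=\infty$, we also have $r_t\to0$. ∎
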